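# THE APPROXIMATION THRESHOLD OF NONCONVEX QUADRATIC PROGRAMMING OVER SYMMETRIC CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global minimization of a nonconvex quadratic function over a bounded affine section of a symmetric cone of rank $r$, with quality measured against the range of the objective. Given an approximate analytic center, a deterministic algorithm, polynomial in the real-number model, gains the fraction $1/(34\,r\ln 2r)$ of this range. The classical interior-point trust-region bound is $1/r^2$. For every $\delta>0$, it is NP-hard to gain the fraction $r^{-1+\delta}$ on the semidefinite cone. More precisely, for an affine section of the set of $r\times r$ correlation matrices through the identity, it is NP-hard to tell whether the section contains a matrix of rank one or all its members have squared Frobenius norm at most $r^{1+\delta}$. It follows that semidefinite rank minimization is NP-hard to approximate within $r^{1-\delta}$.

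**Key words.** nonconvex quadratic programming, symmetric cone, barrier parameter, hardness of approximation, rank minimization

**AMS subject classifications.** 90C20, 90C22, 90C26, 68Q17

## 1. Introduction

For convex problems, interior-point theory ties the cost of a global solution to one number, the barrier parameter. For nonconvex problems, most of its guarantees are local. For approximate KKT points of quadratic programs, see Ye [32]; for symmetric cones, see Faybusovich and Lu [9]; for more general objectives and cones, see Dvurechensky and Staudigl [7] and He and Lu [13]. Lu and Yuan [17] gave an interior-point trust-region algorithm for minimizing a quadratic function over an affine section of a symmetric cone, a problem they named symmetric cone programming. Their estimate of the complementarity gap led them to regard the barrier parameter as the measure of difficulty for this problem too. For the trust-region subproblem, they went on to compute global solutions. Here we ask what the barrier parameter, which for the standard barrier is the rank $r$ of the cone, says about global solutions in general.

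The usual yardstick is the fraction of the range of the objective that an algorithm gains over the worst feasible point. Ye [31] and Vavasis [30] obtained inverse quadratic guarantees for polytopes by minimizing over an inscribed ellipsoid, and the same argument gives $1/r^2$ for every symmetric cone. For convex quadratic constraints, see Fu, Luo, and Ye [11] and the recent paper [26]; for a fixed number of such constraints, see Bienstock [5]. Logarithmic guarantees are known for certain centrally symmetric sets; see Nemirovski, Roos, and Terlaky [21] and So [27], who built on Nemirovski [20]. On the negative side, Bellare and Rogaway [4] and Feige and Lovász [10] ruled out guarantees of the form $2^{-(\log n)^\gamma}$, for some $0<\gamma<1$, on polytopes in $n$ variables, unless NP has quasi-polynomial algorithms. In terms of powers of $r$, these results leave every exponent between $0$ and $2$ possible.

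In this paper, we show that the exponent is $1$. Starting from an approximate analytic center, our algorithm gains the fraction $1/(34\,r\ln 2r)$ on any bounded section of any symmetric cone, in polynomial time in the real-number model (Theorem 4.1). Our main result is the converse: on the semidefinite cone, gaining $r^{-1+\delta}$ is NP-hard for every $\delta>0$ (Theorems 6.1 and 6.2). The hard instances ask for a correlation matrix $X$ of largest Frobenius norm under linear equations that the identity satisfies. Every correlation matrix has $r\le\|X\|_F^2\le r^2$, and we prove that it is NP-hard to distinguish the optimal value $r^2$ from a value at most $r^{1+\delta}$. The reduction is deterministic and does not use the PCP theorem.

The same instances show that it is NP-hard to distinguish semidefinite systems with a solution of rank one from those whose solutions all have rank at least $r^{1-\delta}$. The closest earlier results we know give subpolynomial factors for sparse solutions of linear systems (Amaldi and Kann [2]) and constant factors for the orthogonality dimension of graphs (Chawin and Haviv [6]).

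Several of our tools are borrowed. The rounding by signs follows [21, 20] and uses an estimate of Oliveira [23]. Gram matrices indexed by words come from Navascués, Pironio, and Acín [19]. Lemma 6.1 adapts the rounding of almost commuting operators used by Kempe et al. [16]. The amplification in section 5 is due in substance to Rozenman and Vadhan [25] and Ta-Shma [28], and Jeronimo et al. [15] showed that Ta-Shma's method works for operators. We include a short proof of the version we need. The new step in the reduction is that a matrix inequality need only record the suffixes of a sparse list of words and their one-letter extensions. Projection onto the span of the suffixes then produces operators to which the amplification applies, with almost no loss in size.

Section 2 collects the facts we quote, and section 3 defines the problem and the measure of quality. Section 4 gives the algorithm. Section 5 constructs the lists of words, and section 6 proves the hardness theorem. Section 7 treats rank minimization and the diameter, and section 8 concludes.

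## 2. Symmetric cones and expanders

This section fixes notation and states four known results.

Every symmetric cone $K$ is the cone of squares of a Euclidean Jordan algebra $E$. Let $e$ be the unit and $r$ the rank of $E$. Each $x\in E$ has $r$ real eigenvalues, with sum $\operatorname{tr}x$ and product $\det x$, and $x\in K$ exactly when they are all nonnegative. We use the inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$, for which $K$ is self-dual. We write $\|x\|_\infty$ for the largest absolute eigenvalue, and $x\preceq y$ when $y-x\in K$. The function $F(x)=-\ln\det x$ is a normal barrier with parameter $\vartheta=r$, and $F'(e)=-e$, $F''(e)=I$.

The orthant $R^r_+$ and the cone $S^r_+$ of positive semidefinite $r\times r$ matrices have rank $r$. A second-order cone has rank $2$ in any dimension, and ranks add under direct sums. We denote the quadratic representation by $P$. For matrices, $P(X)Y=XYX$.

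**LEMMA 2.1.** *For all $x,y\in E$, we have $P(y)K\subseteq K$, $P(y)e=y^2$, and $P(P(x)y)=P(x)P(y)P(x)$. If $x$ is interior to $K$, then $P(x^{-1/2})$ is an automorphism of $K$ that sends $x$ to $e$.*

**LEMMA 2.2 (Golden–Thompson inequality).** *For all $x,y\in E$, we have $\operatorname{tr}\exp(x+y)\le\langle\exp x,\exp y\rangle$.*

**LEMMA 2.3.** *Let $s$ be a perfect square and $j\ge1$ an integer. In time polynomial in $s$ and $2^j$, one can construct a $2^{18j}$-regular multigraph on $s$ vertices whose normalized adjacency matrix $G$ satisfies $\|G-J\|\le2^{-j}$. Here $J$ is the orthogonal projection onto the constant vectors.*

**LEMMA 2.4.** *For integers $s,n\ge2$, one can construct in time polynomial in $s$ and $n$ a list of at most $(2sn)^2$ elements of $\mathbb F_2^s$ on which every nontrivial character has mean at most $1/n$ in absolute value.*

For Lemma 2.1, see Faraut and Korányi [8]; for Lemma 2.2, see Tao, Wang, and Kong [29]. The graph in Lemma 2.3 is the $6j$th power of the $8$-regular Margulis–Gabber–Galil graph, whose nontrivial eigenvalues have modulus at most $5\sqrt2$ [14, section 8]. Lemma 2.4 is due to Alon et al. [1]. The first two lemmas serve the algorithm, and the last two serve the reduction. Lists may contain repetitions, and $\log$ denotes the logarithm to base $2$.

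## 3. Approximate global solutions

Our problem is

$$\min\ q(x)=\tfrac12\langle x,Qx\rangle+\langle c,x\rangle\quad\text{subject to}\quad x\in\mathcal F=\{x\in K: Ax=b\},\tag{3.1}$$

where $Q$ is self-adjoint. As in [17], $\mathcal F$ is assumed to be bounded and to meet the interior of $K$. Let $L=\ker A$ and $N=\dim L\ge1$. Let $q_{\min}$ and $q_{\max}$ be the extreme values of $q$ on $\mathcal F$, and put $\Delta=q_{\max}-q_{\min}$.

**DEFINITION 3.1.** *A point $x\in\mathcal F$ is a $\rho$-approximate solution of (3.1) if $q_{\max}-q(x)\ge\rho\Delta$.*

This is the measure of [4, 30], where the same condition is written as $q(x)-q_{\min}\le(1-\rho)\Delta$.

The analytic center is the minimizer of $F$ on $\mathcal F$. We call a strictly feasible point $x_0$ an *approximate analytic center* if the Newton decrement at $x_0$ of $F$, restricted to $\{x:Ax=b\}$, is at most $1/2$. The damped Newton method reaches such a point from any strictly feasible $x$ in $O(1+F(x)-\min_{\mathcal F}F)$ steps [22]. By Lemma 2.1, a change of variables makes $x_0=e$.

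**LEMMA 3.1.** *Suppose that $e$ is an approximate analytic center. Then $e+d\in\mathcal F$ for all $d\in L$ with $\|d\|\le1$, and $\operatorname{tr}x\le3r$ for all $x\in\mathcal F$.*

*Proof.* The first claim follows from $\|d\|_\infty\le\|d\|$. The bound on the decrement says that $|\operatorname{tr}d|\le\|d\|/2$ on $L$. For $x\in\mathcal F$ we have $\|x\|\le\operatorname{tr}x$, so

$$\operatorname{tr}x-r\le\tfrac12\|x-e\|\le\tfrac12(\operatorname{tr}x+\sqrt r).$$

Hence $\operatorname{tr}x\le2r+\sqrt r\le 3r$. ∎

Let us recall the classical bound. If $e$ is the exact analytic center, then $\operatorname{tr}x=r$ on $\mathcal F$, so an optimal point $e+d^*$ has $\|d^*\|\le r$. Let $x$ minimize $q$ over the Dikin ball $\{e+d:d\in L,\ \|d\|\le1\}$. Comparison with the better of the points $e\pm d^*/r$ gives

$$q(e)-q(x)\ge r^{-2}\,(q(e)-q_{\min}).\tag{3.2}$$

In particular, $x$ is an $r^{-2}$-approximate solution. Inequality (3.2) measures the reduction from the center, and in that form its exponent cannot be improved. The following elementary fact is proved in the appendix.

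**PROPOSITION 3.1.** *For every fixed $\delta>0$, it is NP-hard to find a feasible point satisfying (3.2) with $r^{-2+\delta}$ in place of $r^{-2}$, even when $\mathcal F=\{x\in R^r_+:\sum_i x_i=r\}$.*

For Definition 3.1 the answer is different, as we show next.

## 4. Approximation algorithm

In this section, $e$ is an approximate analytic center. We use a convex relaxation to choose a new center and a step from it at the same time.

For $y\in L$, let $y\otimes y$ be the operator $d\mapsto\langle y,d\rangle y$ on $L$. Let $\operatorname{Sq}$ be the linear map from self-adjoint operators on $L$ to $E$ determined by $\operatorname{Sq}(y\otimes y)=y^2$. It sends positive semidefinite operators into $K$ and preserves the trace. For $d\in L$, write

$$q(e+d)=q(e)+\langle g,d\rangle+\tfrac12\langle d,Q_Ld\rangle,$$

where $g\in L$ and $Q_L$ is the compression of $Q$ to $L$.

If $e+d\in\mathcal F$, then by Lemma 3.1 each eigenvalue $\mu$ of $d$ satisfies $(1+\mu)(3r-\mu)\ge0$. This suggests the relaxation

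$$\min\ q(e)+\langle g,m\rangle+\tfrac12\operatorname{tr}(Q_LY)\tag{4.1}$$

$$\text{subject to}\quad m\in L,\qquad Y-m\otimes m\ \text{ positive semidefinite on } L,\tag{4.2}$$

$$\operatorname{Sq}(Y)\preceq3re+(3r-1)m.\tag{4.3}$$

By a Schur complement, this is a linear conic program over $S^{N+1}_+\times K$. Put $\nu=\max\{\|g\|,\|Q_L\|/2\}$. We may assume $\nu>0$, since otherwise $q$ is constant on $\mathcal F$.

**LEMMA 4.1.** (a) *The optimal value of (4.1)–(4.3) is at most $q_{\min}$, and $\nu\le\Delta$.*

(b) *If $(m,Y)$ is feasible, then $e+m\in\mathcal F$.*

(c) *A feasible pair whose value is within $\nu/4$ of the optimum can be found in $O(\sqrt{N+r}\,\ln(2Nr))$ Newton steps.*

*Proof.* (a) For $e+d\in\mathcal F$, the pair $(d,d\otimes d)$ is feasible and has value $q(e+d)$. Comparing $q(e)$ and $q(e\pm d)$ for unit vectors $d\in L$ gives $2\|g\|\le\Delta$ and $\|Q_L\|\le2\Delta$.

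(b) We have $m^2\preceq\operatorname{Sq}(Y)\preceq3re+(3r-1)m$. Thus the eigenvalues of $m$ lie in $[-1,3r]$.

(c) By (b) and Lemma 3.1, $\operatorname{tr}m\le2r$. Taking traces in (4.2) and (4.3) gives $\|m\|^2\le\operatorname{tr}Y\le9r^2$. So the feasible set has diameter $O(r^2)$, and the objective varies over it by $O(r^2\nu)$. Since $\operatorname{Sq}(I)\preceq Ne$, the set contains the ball of radius $1/(4N)$ about $(0,I/N)$. The standard bound for path-following methods [22, Chapter 3], started at this point, gives the claim. ∎

**LEMMA 4.2.** *Let $u_1,\dots,u_N\in E$ satisfy $\sum_iu_i^2\preceq\sigma^2e$ with $\sigma>0$. With $O(N)$ evaluations of $\operatorname{tr}\exp$, one can find signs $\xi_i\in\{-1,1\}$ such that*

$$\Big\|\sum_i\xi_iu_i\Big\|_\infty\le\sigma\sqrt{2\ln2r}.$$

*Proof.* Let $\alpha=\sqrt{2\ln2r}/\sigma$, and define

$$\Phi_j=\sum_{\pm}\operatorname{tr}\exp\Big(\pm\alpha\sum_{i\le j}\xi_iu_i+\frac{\alpha^2}{2}\sum_{i>j}u_i^2\Big).$$

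Then $\Phi_0\le2r\exp(\alpha^2\sigma^2/2)=(2r)^2$. If $x$ is one of the two exponents in $\Phi_{j-1}$, the corresponding exponent in $\Phi_j$ is $x\pm\alpha\xi_ju_j-\alpha^2u_j^2/2$. By Lemma 2.2, the mean of that term over the two values of $\xi_j$ is at most

$$\big\langle\exp x,\ \cosh(\alpha u_j)\circ\exp(-\alpha^2u_j^2/2)\big\rangle\le\operatorname{tr}\exp x,$$

because $\cosh t\le\exp(t^2/2)$ for real $t$. Choosing the better sign at each step therefore gives $\Phi_N\le\Phi_0$. Finally, $\exp(\alpha\|\sum_i\xi_iu_i\|_\infty)\le\Phi_N$. ∎

**ALGORITHM 4.1 (a recentered step).**

Step 0 **Initialization.** Change variables so that the given approximate analytic center is $e$. Set $\tau=\sqrt{24\,r\ln2r}$.

Step 1 **Solve the relaxation.** Compute $(m,Y)$ as in Lemma 4.1(c), and set $h=e+m/2$.

Step 2 **Find conjugate directions.** Let $C=Y-m\otimes m$. Compute an orthonormal eigenbasis $b_1,\dots,b_N$ of $C^{1/2}Q_LC^{1/2}$, and set $y_i=C^{1/2}b_i$.

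Step 3 **Choose signs.** Apply Lemma 4.2 to $u_i=P(h^{-1/2})y_i$ with $\sigma^2=12r$. Set $y=\tau^{-1}\sum_i\xi_iy_i$.

Step 4 **Select the solution.** Return the point $\hat x$ among $e+m$, $h+y$, and $h-y$ at which $q$ is smallest.

**LEMMA 4.3.** *The hypothesis of Lemma 4.2 holds in Step 3, and $h$ and $h\pm y$ belong to $\mathcal F$.*

*Proof.* By Lemma 4.1(b), $h\in\mathcal F$ and $h\succeq e/2$, so $h^{-1}\preceq2e$. Lemma 2.1 gives

$$u_i^2=P(u_i)e=P(h^{-1/2})P(y_i)h^{-1}\preceq2P(h^{-1/2})y_i^2.$$

Since $\sum_iy_i\otimes y_i=C$, we also have

$$\sum_iy_i^2\preceq\operatorname{Sq}(Y)\preceq3re+(3r-1)m\preceq6rh.$$

The last step uses $3re+m\in K$. Therefore $\sum_iu_i^2\preceq12re$. Lemma 4.2 now yields $\|P(h^{-1/2})y\|_\infty\le1$, so $h\pm y\in K$. These points are feasible because $y\in L$. ∎

In the next theorem we count operations on real numbers, and we allow spectral decompositions and elementary functions as operations.

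**THEOREM 4.1.** *Let $K$ be a symmetric cone of rank $r$, let $\mathcal F$ be bounded, and let an approximate analytic center be given. Algorithm 4.1 returns a $1/(34\,r\ln2r)$-approximate solution of (3.1), using a number of operations polynomial in the dimensions of the data.*

*Proof.* Feasibility and the operation count follow from Lemmas 4.1–4.3. Let $v$ be the value of $(m,Y)$ in (4.1). Then

$$v=q(e+m)+\tfrac12\sum_i\langle y_i,Qy_i\rangle\le q_{\min}+\Delta/4.$$

Step 2 ensures that $\langle y_i,Qy_j\rangle=0$ for $i\ne j$. Hence

$$q_{\max}-q(\hat x)\ge q(h)-\frac{q(h+y)+q(h-y)}2=-\frac{\langle y,Qy\rangle}2=\frac{q(e+m)-v}{\tau^2}.$$

Also, $q_{\max}-q(\hat x)\ge q_{\max}-q(e+m)$. Adding $\tau^2$ times the first inequality to the second gives

$$(1+\tau^2)(q_{\max}-q(\hat x))\ge q_{\max}-v\ge\tfrac34\Delta.$$

It remains to note that $\frac43(1+\tau^2)\le34\,r\ln2r$. ∎

## 5. Averages of products of contractions

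We now prepare the lower bound. We construct lists of words that turn a slight contraction on average into a very strong one. The number of words must be close to the inverse square of the final norm, since this relation determines the exponent in section 6.

Let $n\ge16$ be a power of $4$, and let $[n]=\{1,\dots,n\}$. Given operators $T_1,\dots,T_n$ and a word $w=a_1\cdots a_\ell$ over $[n]$, put $T_w=T_{a_1}\cdots T_{a_\ell}$. For a list $W$ of words of equal length, let $T(W)$ be the mean of $T_w$ over $W$.

**DEFINITION 5.1.** *Operators $T_1,\dots,T_n$ on a finite-dimensional Euclidean space are admissible if $\|T_a\|\le1$ for all $a$ and $\|\frac1n\sum_aT_a\|\le1-n^{-9}$. We denote by $\beta(W)$ the supremum of $\|T(W)\|$ over all admissible families.*

**LEMMA 5.1.** *Every list $W$ contains at least $\beta(W)^{-2}$ distinct words.*

*Proof.* Let $\ell$ be the common length of the words. Take an orthonormal basis $\{f_w\}$ indexed by all words of length at most $\ell$. Set $T_af_w=f_{aw}$ if $w$ is shorter than $\ell$, and $T_af_w=0$ otherwise. These contractions have orthogonal ranges, so their mean has norm at most $n^{-1/2}$ and they are admissible. The vector $T(W)f_\emptyset$ has nonnegative coordinates summing to $1$ and is supported on the words of $W$. Its norm is at most $\beta(W)$, and the Cauchy–Schwarz inequality finishes the proof. ∎

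**LEMMA 5.2.** *There is an absolute constant $c_0$ such that one can construct, in time polynomial in $n$, a list $\mathcal B$ of $2^p$ words of a common length $\ell$, where $p$ is an integer, with $\ell\le2^p\le n^{c_0}$ and $\beta(\mathcal B)\le1/n$.*

*Proof.* Suppose that $W=(w_1,\dots,w_s)$, where $s$ is a power of $4$, and that $\beta(W)\le\beta$. Take a graph on $[s]$ from Lemma 2.3 with $\|G-J\|\le\lambda$. Let $W'$ list the concatenations $w_iw_{i'}$ over its directed edges $(i,i')$. The size of $W'$ is again a power of $4$.

The matrix $G'=J+(G-J)/\lambda$ has norm at most $1$, and $G=(1-\lambda)J+\lambda G'$. Therefore

$$T(W')=(1-\lambda)T(W)^2+\frac\lambda s\sum_{i,i'}G'_{ii'}T_{w_i}T_{w_{i'}}.$$

For unit vectors $x,y$, we have $|\sum_{i,i'}G'_{ii'}\langle T_{w_i}^{\mathsf T}x,T_{w_{i'}}y\rangle|\le s$. Thus

$$\beta(W')\le(1-\lambda)\beta^2+\lambda.\tag{5.1}$$

Start with the $n$ one-letter words and $\beta=1-n^{-9}$. While $\beta>1/4$, use $\lambda=1/16$. By (5.1), each round multiplies $1-\beta$ by $\frac{15}{16}(1+\beta)\ge\frac{75}{64}$, and it multiplies the size by a constant. After $O(\log n)$ rounds, $\beta\le1/4$.

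From then on, given the bound $2^{-j}$, use $\lambda=2^{-2j}$. The new bound is $2^{-(2j-1)}$, and the size is multiplied by $2^{36j}$. The exponent $j$ runs through $2,3,5,9,\dots$, and we stop when $j\ge\log n$. The values of $j$ used sum to $O(\log n)$, so the final size is $n^{O(1)}$. Each round doubles the length and at least doubles the size, so $\ell\le2^p$. ∎

The exponent $c_0$ is far too large for our purpose. The next construction, a simple form of Ta-Shma's wide walk, makes its effect negligible.

Index $\mathcal B$ by $\mathbb F_2^p$. Fix $k\ge2$, and let $\Omega=(\mathbb F_2^p)^k$. For $\omega\in\Omega$, let $w(\omega)$ be the word of $\mathcal B$ indexed by the first of the $k$ components of $\omega$. Let $\pi(g_1,\dots,g_k)=(g_2,\dots,g_k,g_1)$, and let $\Gamma$ be the list in $\Omega$ given by Lemma 2.4 with $s=kp$.

For $\omega_1\in\Omega$ and $\gamma_1,\dots,\gamma_{j-1}\in\Gamma$, put $\omega_{i+1}=\pi\omega_i+\gamma_i$. Define $W_j$ to be the list of the words

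$$w(\omega_j)\,w(\omega_{j-1})\cdots w(\omega_1)$$

over all these choices. Then

$$|W_j|\le n^{c_0k}(2kpn)^{2j}.\tag{5.2}$$

**LEMMA 5.3.** *For every $j\ge1$, we have $\beta(W_j)\le2^jn^{-j(1-1/k)}$.*

*Proof.* Fix an admissible family on a space $\mathcal H$. On the functions $\phi:\Omega\to\mathcal H$, with the mean-square norm, define

$$(M\phi)(\omega)=T_{w(\omega)}\phi(\omega),\qquad(G\phi)(\omega)=\frac1{|\Gamma|}\sum_{\gamma\in\Gamma}\phi\big(\pi^{-1}(\omega+\gamma)\big).$$

Let $J$ be the orthogonal projection onto the constant functions, which we identify with $\mathcal H$. We have $\|M\|\le1$. The operator $G$ is a permutation followed by convolution with $\Gamma$, so Lemma 2.4 shows that $G_0=G-J$ has norm at most $1/n$. Parametrizing the walks by $\omega_j$ instead of $\omega_1$, we obtain

$$T(W_j)=JM(GM)^{j-1}J.\tag{5.3}$$

Let $i\le k$ and fix $\gamma_1,\dots,\gamma_{i-1}$. The first components of $\omega_1,\dots,\omega_i$ are then translates of $i$ different components of $\omega_1$. They are independent and uniform when $\omega_1$ is uniform. Hence

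$$JM(GM)^{i-1}J=T(\mathcal B)^i\qquad(1\le i\le k).\tag{5.4}$$

Put $D_i=JM(G_0M)^{i-1}J$. We claim that $\|D_i\|\le n^{-i(1-1/k)}$ for all $i\ge1$.

For $i=1$, this holds because $D_1=T(\mathcal B)$. For $i>k$, it follows from $\|D_i\|\le n^{-(i-1)}$. For $2\le i\le k$, expand each factor $G_0=G-J$. By (5.4) and $J^2=J$, each of the resulting terms equals $\pm T(\mathcal B)^i$, and the signs sum to $(1-1)^{i-1}=0$. So $D_i=0$ in this range, and the claim is proved.

Finally, substitute $G=J+G_0$ in (5.3). This expresses $T(W_j)$ as a sum of $2^{j-1}$ products $D_{i_1}\cdots D_{i_s}$ with $i_1+\dots+i_s=j$. Each has norm at most $n^{-j(1-1/k)}$. ∎

## 6. Hardness of approximation

We reduce from the following problem. Given a family $\mathcal C$ of four-element subsets of $\{2,\dots,n\}$, decide whether there is $z\in\{-1,1\}^n$ with

$$\sum_{a\in C}z_a=0\qquad\text{for all }C\in\mathcal C.\tag{6.1}$$

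This problem is NP-complete. Indeed, take an instance of one-in-three satisfiability without negations [12, problem LO4], number its variables from $3$, and adjoin the index $2$ to every clause. After a global sign change we may assume $z_2=1$, and then (6.1) says that exactly one variable of each original clause equals $1$.

By adding unused variables, we may assume that $|\mathcal C|\le n$ and that $n\ge16$ is a power of $4$ exceeding any prescribed constant. The index $1$ occurs in no equation.

The first lemma turns unsolvability into the slight contraction required by Definition 5.1.

**LEMMA 6.1.** *Suppose that (6.1) has no solution. Let $V_1,\dots,V_n:H\to H'$ be linear maps between finite-dimensional Euclidean spaces such that*

$$V_a^{\mathsf T}V_a=I,\qquad V_a^{\mathsf T}V_b=V_b^{\mathsf T}V_a,\qquad\sum_{a\in C}V_1^{\mathsf T}V_a=0\tag{6.2}$$

*for all $a,b\in[n]$ and $C\in\mathcal C$. Then every operator $S$ on $H$ satisfies*

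$$\Big\|\frac1n\sum_aV_aSV_a^{\mathsf T}\Big\|_F\le(1-n^{-9})\|S\|_F.$$

*Proof.* Suppose that the inequality fails for some $S$ with $\|S\|_F=1$. The operators $S_a=V_aSV_a^{\mathsf T}$ have Frobenius norm $1$. Their mean $\bar S$ satisfies

$$\sum_a\|S_a-\bar S\|_F^2=n(1-\|\bar S\|_F^2)\le2n^{-8}.$$

Hence $\|S_a-S_1\|_F\le\theta$ for all $a$, where $\theta=2n^{-4}$.

Let $Z_{ab}=V_a^{\mathsf T}V_b$ and $Z_a=Z_{1a}$. These are symmetric contractions, with $Z_{ab}=Z_{ba}$ and $Z_{aa}=I$. Multiplying $S_a-S_1$ by $V_b^{\mathsf T}$ on the left and by $V_a$ on the right gives

$$\|Z_{ba}S-Z_bSZ_a\|_F\le\theta.$$

The cases $b=1$ and $b=a$ read

$$\|Z_aS-SZ_a\|_F\le\theta,\qquad\|S-Z_aSZ_a\|_F\le\theta.\tag{6.3}$$

It follows that $\|Z_{ba}S-Z_bZ_aS\|_F\le2\theta$, and so

$$\|(Z_aZ_b-Z_bZ_a)S\|_F\le4\theta,\qquad\|(Z_a^2-I)S\|_F\le2\theta.\tag{6.4}$$

Let $D$ be either $Z_aZ_b-Z_bZ_a$ or $Z_a^2-I$, so that $\|D\|\le2$. Let $G$ and $G'$ be products of at most $n$ of the operators $Z_1,\dots,Z_n$. By (6.3), $\|GS-SG\|_F\le n\theta$. Together with (6.4), this yields

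$$\|G'DGS\|_F\le\|DSG\|_F+2n\theta\le(2n+4)\theta\le3n\theta.\tag{6.5}$$

For $B\subseteq[n]$, let $Z_B$ be the product of the $Z_a$, $a\in B$, in increasing order, and put $\phi(B)=Z_BS$. The second inequality in (6.3) gives

$$\|\phi(B)\|_F\ge\|Z_BSZ_B^{\mathsf T}\|_F\ge1-n\theta\ge\tfrac12.\tag{6.6}$$

The product $Z_BZ_a$ can be turned into $Z_{B\triangle\{a\}}$ by at most $n$ moves, each of which exchanges two adjacent factors or deletes a square $Z_a^2$. By (6.5),

$$\|\phi(B\triangle\{a\})-Z_BZ_aS\|_F\le3n^2\theta.$$

Since $\sum_{a\in C}Z_a=0$, we conclude that

$$\Big\|\sum_{a\in C}\phi(B\triangle\{a\})\Big\|_F\le12n^2\theta=24n^{-2}\qquad(C\in\mathcal C).\tag{6.7}$$

Now take the Fourier expansion $\phi(B)=\sum_z\hat\phi(z)\prod_{a\in B}z_a$, where $z$ ranges over $\{-1,1\}^n$. Parseval's identity and (6.6) give $\sum_z\|\hat\phi(z)\|_F^2\ge1/4$. Parseval's identity and (6.7) give

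$$\sum_z\|\hat\phi(z)\|_F^2\sum_{C\in\mathcal C}\Big(\sum_{a\in C}z_a\Big)^2\le576\,n^{-3}<1.$$

Every $z$ violates an equation of (6.1), so the sum over $\mathcal C$ is at least $4$ for every $z$. The left-hand side is therefore at least $1$, a contradiction. ∎

We can now define the feasible set. Choose an integer $k$ with $4\le k\le\log n$, put $t=k^2$, and construct $W_1,\dots,W_t$ as in section 5. Let $W_0$ consist of the empty word $\emptyset$.

Let $\mathcal S$ be the set of all suffixes of words of $W_t$, including $\emptyset$ and the words themselves. It contains every word of $W_0,\dots,W_t$. Put

$$\mathcal I=\{\emptyset\}\cup\{aw:a\in[n],\ w\in\mathcal S\},\qquad r=|\mathcal I|.$$

Note that $\mathcal S\subseteq\mathcal I$. Let $\mathcal F$ be the set of positive semidefinite matrices $X$, with rows and columns indexed by $\mathcal I$, such that $X_{\emptyset,\emptyset}=1$ and

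$$X_{av,aw}=X_{v,w},\tag{6.8}$$

$$X_{av,bw}=X_{bv,aw},\tag{6.9}$$

$$\sum_{a\in C}X_{1v,aw}=0\tag{6.10}$$

for all $v,w\in\mathcal S$, $a,b\in[n]$, and $C\in\mathcal C$.

By (5.2), this system can be written down in time $n^{O(k^2)}$. Lemmas 5.1 and 5.3 give

$$r\ge4^{-t}n^{2t-2k}\ge n^{k^2}.\tag{6.11}$$

**LEMMA 6.2.** (a) *Every $X\in\mathcal F$ has unit diagonal. The identity matrix belongs to $\mathcal F$ and is its analytic center.*

(b) *If (6.1) has a solution, then $\mathcal F$ contains $xx^{\mathsf T}$ for some $x\in\{-1,1\}^r$.*

*Proof.* (a) The statement on the diagonal follows from (6.8) by induction on the length of a word. The identity satisfies (6.8), since $av=aw$ exactly when $v=w$. Equation (6.9) is trivial for $a=b$. All entries in (6.9) with $a\ne b$ lie off the diagonal, and so do all entries in (6.10), because $1\notin C$. Thus $I\in\mathcal F$. It maximizes the determinant by Hadamard's inequality.

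(b) For a solution $z$ and a word $w=a_1\cdots a_s$, set $x_w=z_{a_1}\cdots z_{a_s}$. Then $x_\emptyset=1$ and $x_{av}x_{bw}=z_az_bx_vx_w$, which gives (6.8)–(6.10). ∎

**LEMMA 6.3.** *There is an absolute constant $c_1$ such that, if (6.1) has no solution, then every $X\in\mathcal F$ satisfies*

$$\log\big(\|X\|_F^2/r\big)\le c_1\,(k\log n+k^2\log\log n).\tag{6.12}$$

*Proof.* Write $X$ as the Gram matrix of unit vectors $f_w\in H'=R^r$, $w\in\mathcal I$. We shall use the identity

$$\Big\|\sum_{w\in W}f_wf_w^{\mathsf T}\Big\|_F^2=\sum_{v,w\in W}X_{v,w}^2,\tag{6.13}$$

valid for any list $W$ of indices.

Let $H$ be the span of $\{f_w:w\in\mathcal S\}$. By (6.8), the rule $V_af_w=f_{aw}$ for $w\in\mathcal S$ preserves inner products. It therefore extends to a linear isometry $V_a:H\to H'$. Equations (6.9) and (6.10) give the other two relations in (6.2).

Let $\Pi:H'\to H$ be the orthogonal projection, and let $U_a=\Pi V_a$. On the space of operators on $H$, with the Frobenius norm, define

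$$T_a(S)=U_aSU_a^{\mathsf T}.$$

Each $T_a$ is a contraction. Compression to $H$ does not increase the Frobenius norm, so Lemma 6.1 shows that this family is admissible.

If $aw\in\mathcal S$, then $w\in\mathcal S$ and $U_af_w=\Pi f_{aw}=f_{aw}$. By induction, $T_w(f_\emptyset f_\emptyset^{\mathsf T})=f_wf_w^{\mathsf T}$ for every $w\in\mathcal S$. Lemma 5.3 and (5.2) now give, for $1\le j\le t$,

$$\Big\|\sum_{w\in W_j}f_wf_w^{\mathsf T}\Big\|_F\le|W_j|\,\beta(W_j)\le\Lambda,\qquad\Lambda:=n^{t+(c_0+1)k}(8k^2p^2)^t.\tag{6.14}$$

The left-hand side is also at most $\Lambda$ for $j=0$.

It remains to pass from these lists to all of $\mathcal I$. Every nonempty word of $\mathcal I$ has the form $auw$, where $a\in[n]$, $u$ is a suffix of length less than $\ell$ of a word of $\mathcal B$, $w\in W_j$ for some $0\le j\le t$, and $uw\in\mathcal S$. Partition these words according to $(a,u,j)$. There are at most $(t+1)n^{2c_0+1}$ classes.

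Within a class, repeated use of (6.8) gives $X_{auv,auw}=X_{v,w}$. So the Gram matrix of the class is a principal submatrix of the Gram matrix of the list $W_j$. By (6.13) and (6.14), its Frobenius norm is at most $\Lambda$. Applying (6.13) and the triangle inequality to the classes and to the empty word, we obtain

$$\|X\|_F\le1+(t+1)n^{2c_0+1}\Lambda.$$

Together with (6.11), this yields

$$\frac{\|X\|_F^2}{r}\le4(t+1)^2\,n^{4c_0+2+(2c_0+4)k}\,(16k^2p^2)^{2t}.$$

Since $t=k^2$, $k\le\log n$, and $p\le c_0\log n$, inequality (6.12) follows. ∎

We call a set $\mathcal F$ a *correlation section of order $r$* if it is the intersection of $S^r_+$ with an affine space, contains the identity, and consists of matrices with unit diagonal.

**THEOREM 6.1.** *Fix $0<\delta<1$. Given a correlation section $\mathcal F$ of order $r$, described by linear equations with integer coefficients that each involve at most four entries, it is NP-hard to distinguish between the following cases.*

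(i) *$\mathcal F$ contains $xx^{\mathsf T}$ for some $x\in\{-1,1\}^r$, so that $\max_{\mathcal F}\|X\|_F^2=r^2$.*

(ii) *Every $X\in\mathcal F$ satisfies $\|X\|_F^2\le r^{1+\delta}$.*

*For each fixed $2/3<\gamma<1$, the problem is NP-hard under deterministic quasi-polynomial reductions when the bound in (ii) is replaced by $r\,2^{(\log r)^\gamma}$.*

*Proof.* By Lemma 6.2, our construction gives a correlation section, and (i) holds if (6.1) is solvable. Otherwise, (6.11) and (6.12) give

$$\frac{\log(\|X\|_F^2/r)}{\log r}\le c_1\Big(\frac1k+\frac{\log\log n}{\log n}\Big)\qquad(X\in\mathcal F).$$

Choose a constant $k\ge\max\{4,2c_1/\delta\}$. For large $n$, the right-hand side is at most $\delta$, and the construction takes polynomial time.

For the last statement, take $k=\log n$. The running time is $n^{O(\log^2n)}$, and $\log r\ge\log^3n$. The right-hand side of (6.12) is $O(\log^2n\,\log\log n)$, which is at most $(\log r)^\gamma$ for large $n$. ∎

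**THEOREM 6.2.** *Fix $0<\delta<1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm in the Turing model finds an $r^{-1+\delta}$-approximate solution of (3.1). This holds even when $K=S^r_+$, the objective is $q(X)=-\|X\|_F^2$, and the analytic center is the identity.*

*Proof.* Use the instances of Theorem 6.1 with $\delta/2$ in place of $\delta$. Here $q_{\max}=-r$. In case (i), an $r^{-1+\delta}$-approximate solution satisfies

$$\|X\|_F^2\ge r+r^{-1+\delta}(r^2-r)\ge r^{1+\delta}.$$

In case (ii), no feasible matrix does. The algorithm would therefore distinguish the two cases. ∎

## 7. Further consequences

Case (ii) of Theorem 6.1 restricts every feasible matrix, so the theorem applies to other objectives as well.

**COROLLARY 7.1.** *For every fixed $0<\delta<1$, it is NP-hard to distinguish correlation sections of order $r$ that contain a matrix of rank one from those in which every matrix has rank at least $r^{1-\delta}$.*

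*Proof.* In case (ii), $\operatorname{rank}X\ge(\operatorname{tr}X)^2/\|X\|_F^2\ge r^{1-\delta}$. ∎

Any feasible matrix approximates the minimum rank within a factor $r$, so this exponent is the largest possible.

The corollary also bears on the theorem of Barvinok [3] and Pataki [24], by which a feasible semidefinite system with $m$ equations has a solution of rank at most $\sqrt{2m}$. Our instances have $m\le r^2$ once redundant equations are removed. Hence, for fixed $0<\delta<1/2$, finding a solution of rank at most $m^{1/2-\delta}$ is NP-hard, even when a solution of rank one exists.

**COROLLARY 7.2.** *Under the assumptions and in the model of Theorem 4.1, the diameter of $\mathcal F$ in any given Euclidean norm can be approximated within a factor $O(\sqrt{r\ln2r})$ in polynomial time. For fixed $0<\delta<1/2$, approximating the Frobenius diameter of a correlation section of order $r$ within $r^{1/2-\delta}$ is NP-hard.*

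*Proof.* Apply Theorem 4.1 to minus the squared distance from the given center. The largest distance from that point lies between half the diameter and the diameter, which proves the first claim. For the second, the diameter is at least $\sqrt{r^2-r}\ge r/2$ in case (i) of Theorem 6.1 and at most $2r^{(1+\delta)/2}$ in case (ii). The ratio exceeds $r^{1/2-\delta}$ for large $r$. ∎

## 8. Concluding remarks

The barrier parameter governs the global approximation of nonconvex symmetric cone programming through its first power. Measured against the range of the objective, the fraction $1/r$ is attainable up to a logarithmic factor, and gaining a further fixed power of $r$ is NP-hard. Measured against the reduction from the analytic center, the exponent $2$ of a single trust-region step is already optimal unless $\mathrm P=\mathrm{NP}$.

Theorem 6.1 uses one large semidefinite block. It does not determine the best exponent for the orthant or for products of second-order cones. We also do not know whether the logarithm in Theorem 4.1 can be removed.

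## Appendix

*Proof of Proposition 3.1.* Take a graph on $n$ vertices with adjacency matrix $G$ and independence number $\alpha$, and an integer $2\le\kappa\le n$. It is NP-hard to decide whether $\alpha\ge\kappa$ [12]. Let $\mathbf 1$ be the vector of ones in $R^n$, and set

$$B=(2\kappa-1)(I+G)-2\,\mathbf 1\mathbf 1^{\mathsf T}.$$

The entries of $B$ are at most $2n$ in absolute value. By Motzkin and Straus [18], the minimum of $y^{\mathsf T}By$ over the unit simplex is $(2\kappa-1)/\alpha-2$. This is at most $-1/n$ if $\alpha\ge\kappa$, and at least $1/n$ otherwise.

Choose $r$, polynomial in $n$, with $r\ge10n^3$ and $r^\delta>12n^6$. For $x\in\mathcal F$, let $y$ consist of the first $n$ coordinates of $x$, and put $q(x)=(y-\mathbf 1)^{\mathsf T}B(y-\mathbf 1)$. The analytic center $e$ is the vector of ones, and $q(e)=0$. With $s=\|y\|_1$, we have

$$|q(x)-y^{\mathsf T}By|\le4n^2s+2n^3.$$

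If $\alpha\ge\kappa$, taking $s=r$ gives

$$q_{\min}\le-r^2/n+4n^2r+2n^3\le-r^2/(2n).$$

A point with the stated guarantee then has $q(x)\le-r^\delta/(2n)<-6n^5$. If $\alpha<\kappa$, every feasible point has

$$q(x)\ge s^2/n-4n^2s-2n^3\ge-6n^5.$$

The value of the returned point therefore decides whether $\alpha\ge\kappa$. ∎
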